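# Left deviation inequalities with the true variance for suprema of empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Fuk–Nagaev inequalities for the deviation below the mean of the supremum $Z$ of an empirical process. The observations are independent, and the class is countable, centered and has a square integrable envelope. Up to an explicit corrective term, the Gaussian part of our bounds is governed by the variance of $Z$ itself, which can be much smaller than the usual weak variance. The heavy-tail part involves only the left tails of the individual functions. In the identically distributed case, this improves both terms of Marchina's inequality under weak moments, in some examples by an unbounded factor. We also show that our variance factor is asymptotically attained.

## 1 Introduction and notations

Let $X_1,\dots,X_n$ be independent random variables with values in a measurable space $\mathcal X$ and with laws $P_1,\dots,P_n$. Let $\mathscr F$ be a nonempty countable class of real measurable functions, with envelope $\Phi:=\sup_{f\in\mathscr F}|f|$. Throughout the paper we assume that
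$$P_k(f)=0\quad\text{and}\quad P_k(\Phi^2)<\infty\qquad\text{for all } f\in\mathscr F,\ k\le n. \tag{1.1}$$
Given a family of reals $(\delta_f)_{f\in\mathscr F}$ that is bounded from above, put
$$Z:=\sup_{f\in\mathscr F}\Big(\delta_f+\sum_{k=1}^nf(X_k)\Big),\qquad \mathcal E:=\mathbb E\sup_{f\in\mathscr F}\sum_{k=1}^nf(X_k),\qquad \Sigma^2:=\sup_{f\in\mathscr F}\sum_{k=1}^nP_k(f^2).$$
The offsets $\delta_f$ allow for non-centered processes. Functions depending on $k$ are covered by replacing $X_k$ with $(k,X_k)$. By *the i.i.d. case* we mean that $P_k=P$ for all $k$ and $\delta_f=0$ for all $f$. Then $\mathcal E=\mathbb E[Z]$ and $\Sigma^2=n\sigma^2$, where $\sigma^2=\sup_fP(f^2)$.

For an integrable random variable $U$, let $Q_U$ be the càdlàg inverse of $r\mapsto\mathbb P(U>r)$. The Conditional Value-at-Risk and the weak moment of order $\ell$ are
$$\tilde Q_U(u):=\frac1u\int_0^uQ_U(r)\,dr,\qquad \Lambda_\ell^+(U):=\sup_{r>0}r\,\mathbb P(U>r)^{1/\ell}.$$
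We always take $u\in\,]0,1[$ and write $z:=\log(1/u)$. In the i.i.d. case and for $\ell>2$, Marchina [8, Theorem 2.4] proved that
$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2z}\,\big(\sigma\sqrt n+\sqrt{V_n}\big)+\mu_\ell\,n^{1/\ell}\Lambda^+_\ell(\Phi^-(X_1))\,u^{-1/\ell}. \tag{1.2}$$
Here $\Phi^-=\sup_f(-f)_+$, $\mu_\ell=2+\max(4/3,\ell/3)$, and $V_n$ is a corrective term recalled below. Further results of this kind are in [9, 10]. See also Klein and Rio [7] and Samson [17] for bounded classes, and Adamczak [1] for envelopes with a finite Orlicz norm. To our knowledge, the variance factor in all these inequalities is at least of order $\Sigma^2$.

More is known for Gaussian processes. Paouris and Valettas [13] discovered that the left tail of a convex function $F$ of a Gaussian vector is sub-Gaussian at the scale of its own standard deviation. Valettas [18] sharpened their constant, and Chen [6, Theorem 2] obtained
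$$\log\mathbb E\,e^{t(\mathbb E[F]-F)}\le t^2\,\mathrm{Var}(F)/2\qquad(t\ge0). \tag{1.3}$$
The proofs use Ehrhard's inequality or Brownian stochastic control. Their dependence on the Gaussian structure is stressed in [12] and [6, Section 1.4]. For log-concave laws, a version with an exponential tail is given in [14].

Our aim is to obtain this gain for empirical processes with arbitrary laws, including heavy-tailed ones. We use the following variance factor.

**Definition 1.1.** Let $\Psi(x,y):=\sup_f|f(x)-f(y)|$ and $\Psi_k:=\Psi(X_k,X_k')$, where $X_k'$ is an independent copy of $X_k$. Set
$$W(b):=b\,\mathcal E+\sum_{k=1}^n\mathbb E[\Psi_k(\Psi_k-b)_+],\qquad W:=\inf_{b\ge0}W(b),\qquad s:=\min\big(\sqrt{\mathrm{Var}(Z)},\,\Sigma\big),$$
and
$$v:=\mathsf v(s,W),\qquad\text{where}\quad \mathsf v(s,w):=\tfrac14\big(s+\sqrt{s^2+4w}\big)^2 .$$

The number $v$ is the largest solution of $v=s\sqrt v+W$. Hence
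$$\sqrt v\le s+\sqrt W\qquad\text{and}\qquad v\le s^2+2W\le \mathrm{Var}(Z)+2W. \tag{1.4}$$

In the i.i.d. case, our main result (Theorem 2.2) reads
$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2vz}+C_\ell\,n^{1/\ell}\sup_{f\in\mathscr F}\Lambda_\ell^+(-f(X_1))\,u^{-1/\ell},\qquad\text{with } C_\ell<\mu_\ell. \tag{1.5}$$
Section 2 contains this inequality, an example in which it improves both terms of (1.2) by an unbounded factor, and the optimality of $v$. Section 3 treats sub-Gamma and sub-Gaussian left tails. Section 4 treats classes bounded from below and recovers (1.3) as a limit. The proofs are gathered in Section 5.

Let us recall the corrective term of (1.2). In the i.i.d. case, let $E_k:=k^{-1}\mathbb E\sup_f\sum_{i\le k}f(X_i)$ and $Q:=Q_{2\Phi(X_1)}$. Choose $q_k$ such that $\int_0^{q_k}Q=E_k$. Then $V_n=\sum_{k\le n}\int_0^{q_k}Q^2$.

**Proposition 1.2.**

(i) *If $\Psi\le L$, then $W\le L\mathcal E$.*

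(ii) *If $\sum_k\mathbb E[\Psi_k^r]\le B^r$ for some $r>2$ and $B>0$, then $W\le2B^{r/(r-1)}\mathcal E^{(r-2)/(r-1)}$.*

(iii) *In the i.i.d. case, $W\le V_n$. If moreover $P$ and $\mathscr F$ are fixed and $\mathbb E[Z]=o(n)$, then $W=o(n)$.*

By (1.4) and (iii), $\sqrt v\le\sigma\sqrt n+\sqrt{V_n}$. Since $-f\le\Phi^-$, inequality (1.5) always implies (1.2).

We shall use the following standard facts (see [15]). We have $\mathbb P(U>\tilde Q_U(u))\le u$. The map $U\mapsto\tilde Q_U(u)$ is nondecreasing and subadditive, and $\tilde Q_U(u)\le t^{-1}(z+\log\mathbb E\,e^{tU})$ for $t>0$. Finally,
$$\tilde Q_U(u)=\inf_{r\in\mathbb R}\big\{r+u^{-1}\mathbb E(U-r)_+\big\}=\sup\big\{\mathbb E[DU]:0\le D\le 1/u,\ \mathbb E[D]=1\big\}. \tag{1.6}$$
For $c>0$ let $\psi_c(t):=(e^{ct}-1-ct)/c^2$, and let $\psi_0(t):=t^2/2$. The usual Bernstein calculation [4, Chapter 2] gives, for $V\ge0$,
$$\inf_{t>0}t^{-1}\big(z+V\psi_c(t)\big)\le\sqrt{2Vz}+cz/3. \tag{1.7}$$

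## 2 Fuk–Nagaev type inequalities

### 2.1 A general inequality

The first theorem reduces the contribution of large negative values to a sum of independent real random variables.

**Theorem 2.1.** *Let $\eta_1,\dots,\eta_n$ be independent integrable random variables such that*
$$P_k\big((-f-r)_+\big)\le\mathbb E(\eta_k-r)_+\qquad\text{for all } f\in\mathscr F,\ k\le n,\ r\ge0. \tag{2.1}$$
*For $M\ge0$, let $J_M:=\sum_{k=1}^n(\eta_k-M)_+$. Then, for any $M\ge0$ and $u\in\,]0,1[$,*
$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2vz}+\tfrac23Mz+\tilde Q_{J_M}(u).$$

### 2.2 Under weak moment assumptions

**Theorem 2.2.** *Let $\ell>2$, and assume that*
$$A_\ell:=\Big(\sum_{k=1}^n\sup_{f\in\mathscr F}\Lambda_\ell^+(-f(X_k))^\ell\Big)^{1/\ell}<\infty .$$
*Let $C_\ell:=2+\frac1{\ell-1}+\frac{2\ell}3e^{-1-3/\ell}$. Then $C_\ell<\mu_\ell$ and, for any $u\in\,]0,1[$,*
$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2v\log(1/u)}+C_\ell A_\ell\,u^{-1/\ell}. \tag{a}$$
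*Consequently,*
$$\mathbb P\Big(Z<\mathbb E[Z]-\sqrt{2(\mathrm{Var}(Z)+2W)\log(1/u)}-C_\ell A_\ell\,u^{-1/\ell}\Big)\le u. \tag{b}$$
*In both inequalities, $C_\ell$ may be replaced by a number $C_\ell(u)\le C_\ell$ which depends only on $\ell$ and $u$, and which tends to $\ell/(\ell-1)$ as $u\to0$.*

**Remark 2.3.** The limit $\ell/(\ell-1)$ cannot be lowered in (a). Take $n=1$ and a single function with $f(X_1)=\mathbb E[\eta]-\eta$, where $\mathbb P(\eta>r)=r^{-\ell}$ for $r\ge1$. Then $A_\ell=1$, and the left-hand side of (a) equals $\frac{\ell}{\ell-1}(u^{-1/\ell}-1)$.

Since $\sup_{z>0}e^{-z/\ell}\sqrt{2z}=\sqrt{\ell/e}$, inequality (a) also gives an improvement of [8, Corollary 2.5].

**Corollary 2.4.** *Under the assumptions of Theorem 2.2,*
$$\Lambda_\ell^+(\mathbb E[Z]-Z)\le\sup_{0<u<1}u^{1/\ell}\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{\ell v/e}+C_\ell A_\ell .$$

### 2.3 Application to heavy-tailed multipliers

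Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb E[Y_1^2]=1$ and $\mathbb E[Y_1^4]<\infty$. Let $(G_{kj})$ be independent standard Gaussian variables, independent of the $Y_k$. Consider
$$Z=\max_{j\le N}\sum_{k=1}^nY_kG_{kj},\qquad N\ge2,\quad\log N\le n^{1/6}.$$

**Proposition 2.5.** *There is a constant $K$, depending only on the law of $Y_1$, such that for any $u\in\,]0,1[$,*
$$\tilde Q_{\mathbb E[Z]-Z}(u)\le K\Big(\sqrt{\frac{nz}{\log N}}+\Big(\frac nu\Big)^{1/4}\Big).$$

In this example $\sigma=1$, and $\Phi^-(X_1)$ has the law of $|Y_1|(\max_jG_{1j})_+$. The two terms of (1.2) with $\ell=4$ are therefore at least of order $\sqrt{nz}$ and $\sqrt{\log N}\,(n/u)^{1/4}$. Proposition 2.5 gains a factor $\sqrt{\log N}$ on each.

**Remark 2.6.** This gain is specific to left deviations. Take $Y_k=1$ and $N$ large but fixed. The law of $(Z-\mathbb E[Z])/\sqrt n$ does not depend on $n$, and its upper $u$-quantile is equivalent to $\sqrt{2z}$ as $u\to0$. Letting $n\to\infty$ and then $u\to0$ shows that Proposition 2.5 fails for $Z-\mathbb E[Z]$.

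### 2.4 Optimality of the variance factor

**Theorem 2.7.** *Let $\theta\in\,]0,1]$ and $\varepsilon>0$. For all large $n$, there are a law $P$ and a finite class of centered functions bounded by $1$ such that, in the i.i.d. case, $A_\ell\le1$ for all $\ell>2$ and*
$$\frac{s^2}{\sqrt n}\to(1-\theta)^2,\qquad\frac W{\sqrt n}\to\theta,\qquad\frac v{\sqrt n}\to1,\qquad\lim_{n\to\infty}\frac{\mathrm{Var}(Z)}{\sqrt n}\le(1-\theta)^2+\varepsilon,$$
*while*
$$\lim_{u\to0}\lim_{n\to\infty}\frac{Q_{\mathbb E[Z]-Z}(u)}{\sqrt{2v\log(1/u)}}=1 .$$

The limit of $s^2/W$ takes every value in $[0,\infty[$ as $\theta$ varies. Thus, at no value of this ratio can $v$ be multiplied by a constant smaller than $1$ in Theorem 2.2, even if $C_\ell$ is enlarged. In particular, the corrective term cannot be dropped.

## 3 Under sub-Gamma or sub-Gaussian tails on the left

**Theorem 3.1.** *Let $n\ge2$, $a>0$ and $c\ge0$. Assume that*
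$$\log P_k(e^{-tf})\le\frac{a^2t^2}{2(1-ct)}$$
*for all $f\in\mathscr F$, $k\le n$ and $t>0$ with $ct<1$. Then, for any $u\in\,]0,1[$,*
$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2vz}+\tfrac23\big(a\sqrt{2\log n}+c\log n\big)z+\Big(c+\frac a{\sqrt{2\log n}}\Big)(1+\sqrt z)^2 .$$

The case $c=0$ is the sub-Gaussian one. In the i.i.d. case, the Gaussian term of [8, Theorems 3.2 and 4.1] has the form $\sqrt{2z}(a\sqrt n+\sqrt{V_n})$, with $a\ge\sigma$. Theorem 3.1 lowers it to $\sqrt{2vz}$. The price is a larger term linear in $z$, so the two bounds are not comparable for all $u$.

## 4 Classes bounded from below

**Theorem 4.1.** *Assume that $f\ge-M$ for all $f\in\mathscr F$. Then, for any $t\ge0$,*
$$\log\mathbb E\,e^{t(\mathbb E[Z]-Z)}\le v\,\psi_{2M}(t). \tag{a}$$
*If moreover $\Psi\le L$, let $v_L:=\mathsf v(s,L\mathcal E)\le\mathrm{Var}(Z)+2L\mathcal E$. Then*
$$\log\mathbb E\,e^{t(\mathbb E[Z]-Z)}\le v_L\,\psi_M(t), \tag{b}$$
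*and consequently $\mathbb P\big(Z<\mathbb E[Z]-\sqrt{2v_Lz}-Mz/3\big)\le e^{-z}$ for any $z>0$.*

**Remark 4.2.** Letting $t\to0$ shows that no factor smaller than $\mathrm{Var}(Z)$ is possible in (a). By (1.4), $v$ is therefore within $2W$ of the best factor for each individual class.

For $|f|\le1$ and $\delta_f=0$, the variance factor of Klein and Rio [7] is $\Sigma^2+2\mathbb E[Z]$. The factor $v_2$ is not always smaller, but it is smaller as soon as $\mathrm{Var}(Z)+2\mathbb E[Z]<\Sigma^2$.

**Example 4.3 (Rademacher processes).** Let $Z=\sup_{a\in T}(\delta_a+\sum_ka_k\varepsilon_k)$, where the $\varepsilon_k$ are independent uniform signs and $T\subset[-M,M]^n$ is countable. Inequality (b) gives
$$\log\mathbb E\,e^{t(\mathbb E[Z]-Z)}\le\big(\mathrm{Var}(Z)+4M\mathcal E\big)\psi_M(t).$$
Now let $F$ be a maximum of finitely many affine functions of a standard Gaussian vector. Replace each coordinate by a normalized sum of $N$ signs. Then $M=O(N^{-1/2})$ and $\mathcal E=O(1)$, and the central limit theorem yields Chen's inequality (1.3) for $F$, with its exact constant.

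## 5 Proofs

We compare $\mathbb E[Z]$ with the mean of $Z$ under another law, through a coupling built one coordinate at a time. This is Marton's method [11], [4, Chapter 8]. Combining a coupling with a supporting linear function to bound left tails is also classical; see [17], and [14, Theorem 5.14], where the idea is traced to Bobkov, Götze and Samson.

The additional step here is to choose each coupling optimally for a cost adapted to $Z$, and to compare its dual potential with the Doob martingale increment of $Z$. This can be seen as a discrete counterpart of the adapted drifts used by Chen [6]. As in Marchina's decomposition [8], each increment is bounded from below by a convex combination of elements of $\mathscr F$, up to a predictable constant.

### 5.1 Reduction to finite spaces

It suffices to prove Theorems 2.1 and 4.1 when $\mathscr F$ is finite and each $X_k$ takes finitely many values.

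First, exhaust $\mathscr F$ by increasing finite subclasses. The corresponding suprema converge to $Z$ in $\mathbb L^2$, by (1.1) and dominated convergence. The quantities $\Sigma$ and $W(b)$ of a subclass are at most those of $\mathscr F$.

Next, for finite $\mathscr F$, take increasing finite partitions of $\mathcal X$ which generate $\sigma(f:f\in\mathscr F)$. Replace $X_k$ by the pair formed by $k$ and the cell containing $X_k$. Replace $f(X_k)$ by its conditional expectation given this cell, keeping $\mathscr F$ as the index set. By Jensen's inequality, this preserves the centering, condition (2.1) and the bounds $f\ge-M$ and $\Psi\le L$. It does not increase $\Sigma$, $\mathcal E$ or $W(b)$, because $r\mapsto r(r-b)_+$ is convex and nondecreasing on $[0,\infty[$. The suprema converge in $\mathbb L^2$ by the martingale convergence theorem.

In both approximations the variance converges, and so does $\tilde Q$ by (1.6). Laplace transforms are handled by Fatou's lemma. Since $\mathsf v$ is continuous and nondecreasing in each argument, the inequalities pass to the limit.

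In the finite setting, we write $\mathcal X_k$ for the support of $P_k$ and $\mathbf P:=P_1\otimes\dots\otimes P_n$, and we regard $Z$ as a function on $\prod_k\mathcal X_k$.

### 5.2 The coupling

Call a function $g$ *$\Psi$-Lipschitz* if $|g(x)-g(y)|\le\Psi(x,y)$ for all $x,y$. This property is stable under convex combinations, addition of constants, maxima and minima.

**Lemma 5.1.** *Let $P$ and $\rho$ be probabilities on a finite set $S$. Let $d$ and $\phi_x$, $x\in S$, be $P$-centered functions on $S$. Assume that each $\phi_x$ is $\Psi$-Lipschitz and that*
$$d(x)-d(y)\le a(x,y):=\phi_x(x)-\phi_x(y)\qquad\text{for all }x,y\in S. \tag{5.1}$$
*Fix $b\ge0$ and set*
$$\bar\phi:=\int\phi_x\,P(dx),\qquad m:=\int\phi_x(x)\,P(dx),\qquad w:=bm+\iint\Psi(\Psi-b)_+\,dP\,dP .$$
*Then $m\ge0$, and there exist a coupling $\pi$ of $P$ and $\rho$, a $P$-centered $\Psi$-Lipschitz function $\gamma$ and a number $\kappa\ge0$ such that:*

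(i) *$\int a\,d\pi\le-\rho(\gamma)$ and $\gamma\ge\bar\phi-m$;*

(ii) *$\kappa^2\ge\max\big(P(\gamma^2),\,m^2,\,bm\big)$;*

(iii) *$\kappa^2\le\kappa\sqrt{P(h^2)}+w$, both for $h=d$ and for $h=\bar\phi$.*

*Proof.* All double integrals are with respect to $P\otimes P$. By centering,
$$\int a(x,y)\,P(dx)=m-\bar\phi(y)\qquad\text{and}\qquad\iint a=m. \tag{5.2}$$
It follows from (5.1) that $d$ is $\Psi$-Lipschitz, that $d\ge\bar\phi-m$, and that $0\le m\le\iint\Psi$.

*Step 1: construction of $\pi$ and $\gamma$.* Let $\pi$ minimize $\int a\,d\pi$ among the couplings of $P$ and $\rho$. By linear programming duality, there are functions $\alpha,\beta$ such that
$$\alpha(x)-\beta(y)\le a(x,y)\quad\text{for all }x,y,\qquad\int a\,d\pi=P(\alpha)-\rho(\beta). \tag{5.3}$$
Adding a common constant, we may assume that $P(\alpha)=0$. We may also take for $\beta$ the smallest admissible function, namely $\beta(y)=\max_x(\alpha(x)-a(x,y))$. Then $\beta$ is $\Psi$-Lipschitz. We have $\beta\ge\alpha$ because $a(x,x)=0$, and $\beta\ge\bar\phi-m$ by (5.2) and (5.3).

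Put $\alpha_0:=\alpha-d$ and $\beta_0:=\beta-d$. The continuous function $r\mapsto P(\min(\beta_0,r))$ is nonpositive at $0$, and it equals $P(\beta)\ge0$ for large $r$. Choose $r\ge0$ at which it vanishes, and define
$$g:=\min(\beta_0,r),\qquad\gamma:=d+g=\min(\beta,d+r).$$
The function $\gamma$ is centered and $\Psi$-Lipschitz, and $\bar\phi-m\le\gamma\le\beta$. Together with (5.3), this proves (i).

*Step 2: mean differences.* Let $\Delta(\varphi):=\iint(\varphi(x)-\varphi(y))_+=\frac12\iint|\varphi(x)-\varphi(y)|$. We claim that
$$\Delta(\gamma-h)\le m\qquad\text{for }h=d\text{ and for }h=\bar\phi. \tag{5.4}$$
The function $\varphi=\gamma-\bar\phi+m$ is nonnegative with mean $m$, and $(\varphi(x)-\varphi(y))_+\le\varphi(x)$. This settles the case $h=\bar\phi$.

For $h=d$, consider the convex function $F(t):=\int(t-\beta_0(y))_+\,P(dy)$ and its right derivative $F'$. Since $g\le r$, we have $(g(x)-g(y))_+=(g(x)-\beta_0(y))_+$, so that $\Delta(g)=P(F(g))$. Moreover,
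$$F(\alpha_0)\ge F(g)+F'(g)(\alpha_0-g)\ge F(g)+F'(r)(\alpha_0-g).$$
The second inequality is an equality where $g=r$. Where $g<r$, it holds because $g=\beta_0\ge\alpha_0$ and $F'(g)\le F'(r)$. As $P(\alpha_0)=P(g)=0$, integration and (5.3) give
$$\Delta(g)\le P(F(\alpha_0))=\iint(\alpha_0(x)-\beta_0(y))_+\le\iint\big(a(x,y)-d(x)+d(y)\big)_+=m.$$
The last equality uses (5.1) and (5.2). This proves (5.4).

*Step 3: the variance of $\gamma$.* Let $h\in\{d,\bar\phi\}$ and $\varphi:=\gamma-h$. Then $|\varphi(x)-\varphi(y)|\le2\Psi(x,y)$. Using $\Psi\le b+(\Psi-b)_+$ and (5.4), we obtain
$$P(\gamma\varphi)=\frac12\iint(\gamma(x)-\gamma(y))(\varphi(x)-\varphi(y))\le b\,\Delta(\varphi)+\iint\Psi(\Psi-b)_+\le w .$$
Hence $P(\gamma^2)\le\sqrt{P(\gamma^2)P(h^2)}+w$. Therefore $\kappa^2:=\max(P(\gamma^2),w)$ satisfies (iii).

Finally, Jensen's inequality and $m\le\iint\Psi$ give $w\ge bm+m(m-b)_+=\max(bm,m^2)$. This proves (ii). $\square$

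**Lemma 5.2.** *Let $\nu$ be a probability on $\prod_k\mathcal X_k$, and let $b\ge0$. There is a coupling $(X,Y)$ of $\mathbf P$ and $\nu$ with the following properties. Put $\mathcal G_k:=\sigma(X_i,Y_i:i\le k)$. The law of $Y_k$ given $\mathcal G_{k-1}$ is the conditional law $\nu_k:=\nu(\cdot\mid Y_1,\dots,Y_{k-1})$ of the $k$-th coordinate. Moreover, there are $\mathcal G_{k-1}$-measurable functions $\gamma_k,\bar\phi_k$ on $\mathcal X_k$ and $\mathcal G_{k-1}$-measurable numbers $m_k,\kappa_k\ge0$ such that:*

(i) *$\gamma_k$ is $P_k$-centered and $\Psi$-Lipschitz, $\bar\phi_k$ is a convex combination of elements of $\mathscr F$, and $\gamma_k\ge\bar\phi_k-m_k$;*

(ii) *$\kappa_k^2\ge\max(P_k(\gamma_k^2),m_k^2,bm_k)$;*

(iii) *$\mathbf P(Z)-\nu(Z)\le-\sum_k\mathbb E[\gamma_k(Y_k)]$;*

(iv) *$\sum_k\mathbb E[\kappa_k^2]\le\mathsf v(s,W(b))$.*

*Proof.* For each $\mathbf x\in\prod_k\mathcal X_k$, choose $f_{\mathbf x}\in\mathscr F$ attaining the maximum which defines $Z(\mathbf x)$. For all $\mathbf x,\mathbf y$,
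$$Z(\mathbf x)-Z(\mathbf y)\le\sum_{k=1}^n\big(f_{\mathbf x}(x_k)-f_{\mathbf x}(y_k)\big). \tag{5.5}$$
For $X$ of law $\mathbf P$ and a fixed past $x_{<k}=(x_1,\dots,x_{k-1})$, define
$$\phi_{k,x}(y):=\mathbb E[f_X(y)\mid X_{<k}=x_{<k},\,X_k=x],$$
$$d_k(x):=\mathbb E[Z\mid X_{<k}=x_{<k},\,X_k=x]-\mathbb E[Z\mid X_{<k}=x_{<k}].$$
These functions are $P_k$-centered, and each $\phi_{k,x}$ is a convex combination of elements of $\mathscr F$. Apply (5.5) to two vectors which differ only in the $k$-th coordinate, and integrate over the later coordinates. This gives (5.1).

We now build the coupling recursively. Given $\mathcal G_{k-1}$, apply Lemma 5.1 with $P=P_k$, $\rho=\nu_k$ and the above functions at $x_{<k}=X_{<k}$. Draw $(X_k,Y_k)$ from the resulting coupling $\pi$. Denote the other objects of that lemma by $\gamma_k,\bar\phi_k,m_k,\kappa_k,w_k$. Then $X$ has law $\mathbf P$, $Y$ has law $\nu$, and (i) and (ii) hold.

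Each $X_j$ has law $P_j$ given $\mathcal G_{j-1}$. Thus $(X_{k+1},\dots,X_n)$ is independent of $\mathcal G_k$, and
$$\mathbb E[f_X(X_k)-f_X(Y_k)\mid\mathcal G_k]=\phi_{k,X_k}(X_k)-\phi_{k,X_k}(Y_k).$$
Now (iii) follows from (5.5) and Lemma 5.1 (i).

For (iv), note that $d_k$, $\bar\phi_k$ and $m_k$ depend on $X_{<k}$ only, so their laws do not depend on $\nu$. The $d_k(X_k)$ are the Doob martingale increments of $Z(X)$, and $\bar\phi_k(y)=\mathbb E[f_X(y)\mid X_{<k}]$. Consequently,
$$\sum_k\mathbb E[P_k(d_k^2)]=\mathrm{Var}(Z),\qquad\sum_k\mathbb E[P_k(\bar\phi_k^2)]\le\mathbb E\sum_kP_k(f_X^2)\le\Sigma^2,$$
$$\sum_k\mathbb E[m_k]=\mathbb E\sum_kf_X(X_k)\le\mathcal E .$$
The last bound gives $\sum_k\mathbb E[w_k]\le W(b)$. Let $V:=\sum_k\mathbb E[\kappa_k^2]$. Sum Lemma 5.1 (iii) over $k$, once with $h=d_k$ and once with $h=\bar\phi_k$, take expectations, and apply the Cauchy–Schwarz inequality. We get $V\le s\sqrt V+W(b)$, which is (iv). $\square$

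We also need a variant of Bennett's lemma [2]. Closely related refinements are in [3, Chapter 2].

**Lemma 5.3.** *Let $B,c,\kappa\ge0$ satisfy $B(B-c)\le\kappa^2$. If $\xi\le B$, $\mathbb E[\xi]\le0$ and $\mathbb E[\xi^2]\le\kappa^2$, then $\log\mathbb E\,e^{t\xi}\le\kappa^2\psi_c(t)$ for all $t>0$.*

*Proof.* The case $\kappa=0$ is trivial. Otherwise, increase $B$ until $B(B-c)=\kappa^2$, and put $B':=B-c>0$. Let $\zeta$ be the centered variable with values in $\{-B',B\}$. Its variance is $\kappa^2$.

Let $p$ be the quadratic polynomial which is tangent to $x\mapsto e^{tx}$ at $-B'$ and agrees with it at $B$. Since the third derivative of $e^{tx}$ is positive, $e^{tx}\le p(x)$ for $x\le B$. Also $p''>0$ and $p'(0)\ge p'(-B')>0$. Hence
$$\mathbb E\,e^{t\xi}\le\mathbb E\,p(\xi)\le\mathbb E\,p(\zeta)=\mathbb E\,e^{t\zeta}.$$
The function $\Lambda(t):=\log\mathbb E\,e^{t\zeta}$ satisfies $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''=(B-\Lambda')(B'+\Lambda')\le\kappa^2+c\Lambda'$. Integrating this differential inequality gives $\Lambda\le\kappa^2\psi_c$. $\square$

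Let $H$ denote relative entropy. We use the inequality $\rho(g)\le H(\rho\,|\,P)+\log P(e^g)$ and the chain rule $H(\nu\,|\,\mathbf P)=\sum_k\mathbb E\,H(\nu_k\,|\,P_k)$ (see [4, Chapter 4]). In the setting of Lemma 5.2, suppose that $\xi_k$ are $\mathcal G_{k-1}$-measurable functions with $\log P_k(e^{t\xi_k})\le\kappa_k^2\psi_c(t)$. These two facts and Lemma 5.2 (iv) give
$$t\sum_{k=1}^n\mathbb E[\xi_k(Y_k)]\le H(\nu\,|\,\mathbf P)+\mathsf v(s,W(b))\,\psi_c(t). \tag{5.6}$$

### 5.3 Proofs of Sections 1 and 2

*Proof of Proposition 1.2.* If $\mathcal E=0$, letting $b\to\infty$ gives $W=0$. So assume $\mathcal E>0$.

For (i), take $b=L$. For (ii), use $x(x-b)_+\le x^rb^{2-r}$ and take $b^{r-1}=B^r/\mathcal E$.

For (iii), we have $\Psi_k\le\Phi(X_k)+\Phi(X_k')$. By convexity of $x\mapsto x(x-b)_+$,
$$\frac{W(b)}n\le bE_n+\int_0^1Q\,(Q-b)_+ .$$
If $E_n\to0$, letting $n\to\infty$ and then $b\to\infty$ gives $W=o(n)$. The choice $b=Q(q_n)$ gives $W\le n\int_0^{q_n}Q^2$. Finally, $E_k$ is nonincreasing in $k$, because an empirical mean is the average of its leave-one-out means. Hence $q_k\ge q_n$ for $k\le n$, and $W\le V_n$. $\square$

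*Proof of Theorem 2.1.* We work in the finite setting. By (1.6), it suffices to bound $\mathbf P(Z)-\nu(Z)$ for every probability $\nu\le u^{-1}\mathbf P$. For such a law, $H(\nu\,|\,\mathbf P)\le z$.

Fix $b\ge0$, apply Lemma 5.2 and set $\xi_k:=\min(-\gamma_k,\kappa_k+M)$. Since $-\gamma_k\le-\bar\phi_k+\kappa_k$,
$$-\gamma_k\le\xi_k+(-\bar\phi_k-M)_+ . \tag{5.7}$$
We have $P_k(\xi_k)\le0$ and $P_k(\xi_k^2)\le\kappa_k^2$. Lemma 5.3 applies with $B=\kappa_k+M$ and $c=2M$, because $B(B-c)=\kappa_k^2-M^2$. By (5.6) and (1.7),
$$\sum_k\mathbb E[\xi_k(Y_k)]\le\sqrt{2\,\mathsf v(s,W(b))\,z}+\tfrac23Mz. \tag{5.8}$$

To treat the last term of (5.7), define
$$g_k(y_{<k},y):=\mathbb E\big[(-\bar\phi_k(y)-M)_+\mid Y_{<k}=y_{<k}\big],$$
with $g_k:=0$ when $y_{<k}$ has probability zero under $\nu$. Let $T(\mathbf y):=\sum_kg_k(y_{<k},y_k)$. The law of $Y_k$ given $\mathcal G_{k-1}$ depends only on $Y_{<k}$, so
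$$\sum_k\mathbb E(-\bar\phi_k(Y_k)-M)_+=\nu(T).$$
For every $y_{<k}$ and every $r\ge0$, Jensen's inequality and (2.1) give
$$\int(g_k(y_{<k},y)-r)_+\,P_k(dy)\le\sup_fP_k\big((-f-M-r)_+\big)\le\mathbb E\big((\eta_k-M)_+-r\big)_+ .$$
Both variables being nonnegative, the inequality between the outer terms extends to $r<0$. Thus, under $P_k$, the function $g_k(y_{<k},\cdot)$ is smaller than $(\eta_k-M)_+$ in the increasing convex order.

Under $\mathbf P$, replace successively $g_n,\dots,g_1$ by independent copies of $(\eta_n-M)_+,\dots,(\eta_1-M)_+$, conditioning each time on the earlier coordinates. This gives $\mathbf P((T-r)_+)\le\mathbb E(J_M-r)_+$ for all real $r$. By (1.6),
$$\nu(T)\le\inf_r\big\{r+u^{-1}\mathbf P((T-r)_+)\big\}\le\tilde Q_{J_M}(u). \tag{5.9}$$
Combine Lemma 5.2 (iii) with (5.7), (5.8) and (5.9), and take the infimum over $b$. $\square$

*Proof of Theorem 2.2.* As in Rio [16], we truncate at a level depending on $u$ and use the subadditivity of $\tilde Q$.

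If $A_\ell=0$, then $f(X_k)=0$ almost surely for all $f$ and $k$, and there is nothing to prove. Otherwise, by homogeneity, assume that $A_\ell^\ell=u$. Let $\lambda_k:=\sup_f\Lambda_\ell^+(-f(X_k))$. Take independent nonnegative variables with $\mathbb P(\eta_k>r)=\min(1,(\lambda_k/r)^\ell)$ for $r>0$. Then (2.1) holds, and $\sum_k\mathbb P(\eta_k>r)\le ur^{-\ell}$.

Choose $M:=e^{-z/\ell}$ and write $J_M=J'+J''$, where
$$J':=\sum_k(\min(\eta_k,1)-M)_+,\qquad J'':=\sum_k(\eta_k-1)_+ .$$
First, $\tilde Q_{J''}(u)\le\mathbb E[J'']/u\le1/(\ell-1)$. Next, for $t:=z/(1-M)$,
$$\log\mathbb E\,e^{tJ'}\le\sum_k\int_M^1te^{t(r-M)}\mathbb P(\eta_k>r)\,dr\le t\int_M^1e^{h(r)}dr,\qquad h(r):=-z\frac{1-r}{1-M}-\ell\log r .$$
Hence $\tilde Q_{J'}(u)\le1-M+\int_M^1e^{h}$. Theorem 2.1 now gives (a) with the constant
$$C_\ell(u):=\frac23zM+1-M+\int_M^1e^{h(r)}dr+\frac1{\ell-1}.$$

The function $h$ is convex and vanishes at $M$ and at $1$, so $h\le0$ on $[M,1]$. Therefore
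$$C_\ell(u)\le2+\frac1{\ell-1}+\Big(\frac23z-2\Big)e^{-z/\ell}\le C_\ell,$$
the maximum in $z$ being attained at $z=\ell+3$. As $u\to0$, we have $h(r)\to-\infty$ for each $r\in\,]0,1[$. Dominated convergence gives $C_\ell(u)\to\ell/(\ell-1)$. Inequality (b) follows from (a) and (1.4).

It remains to compare the constants. The function $\ell\mapsto\frac{2\ell}3e^{-1-3/\ell}$ is increasing. It is less than $0.28$ at $\ell=3$, less than $0.47$ at $\ell=4$, and always less than $\ell/4$. Thus $C_\ell-2<1.28$ on $]2,3]$, $C_\ell-2<0.97$ on $[3,4]$, and $C_\ell-2<\ell/12+\ell/4=\ell/3$ for $\ell\ge4$. In each case $C_\ell<\mu_\ell$. $\square$

*Proof of Proposition 2.5.* The constant $K$ may change from line to line. Let $R:=(\sum_kY_k^2)^{1/2}$, and let $\Gamma$ be an independent maximum of $N$ independent standard Gaussian variables. Then $Z$ has the law of $R\Gamma$.

It is classical that $0\le\mathbb E[\Gamma]\le\sqrt{2\log N}$ and $\mathrm{Var}(\Gamma)\le K/\log N$ (see [5]). Also $\mathrm{Var}(R)\le\mathbb E(R-\sqrt n)^2\le\mathrm{Var}(R^2)/n\le\mathbb E[Y_1^4]$. Hence
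$$\mathrm{Var}(Z)=n\,\mathrm{Var}(\Gamma)+\mathrm{Var}(R)\,(\mathbb E[\Gamma])^2\le K\Big(\frac n{\log N}+\log N\Big).$$
Moreover $\mathcal E\le\sqrt{2n\log N}$ and $\sum_k\mathbb E[\Psi_k^4]\le Kn\log^2N$. Proposition 1.2 (ii) with $r=4$ gives $W\le Kn^{2/3}\log N$. Since $\log N\le n^{1/6}$, it follows from (1.4) that $v\le Kn/\log N$. Finally $A_4^4\le3n\,\mathbb E[Y_1^4]$, and Theorem 2.2 applies with $\ell=4$. $\square$

*Proof of Theorem 2.7.* Fix $\omega>0$. Put $p:=n^{-1/2}$, $\lambda:=np=\sqrt n$, $R:=n^4$ and $N:=\lfloor\lambda-\omega\sqrt\lambda\rfloor$. Let $P$ give mass $1-p$ to $0$ and mass $p/R$ to each of $1,\dots,R$. The class consists of the functions $g_I-P(g_I)$, where
$$g_I:=(1-\theta)\mathbb 1_{\{1,\dots,R\}}+\theta\,\mathbb 1_I,\qquad I\subset\{1,\dots,R\},\quad|I|=N .$$
These functions are at least $-p$, so $A_\ell\le n^{1/\ell}p\le1$. Since $P(g_I^2)=p\,((1-\theta)^2+O(N/R))$ and $P(g_I)\le p$, we have $\Sigma^2/\lambda\to(1-\theta)^2$.

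Let $S$ be the number of nonzero observations. These are pairwise distinct outside an event of probability at most $n^2p^2/R=n^{-3}$. When they are distinct, $\max_I\#\{k:X_k\in I\}=\min(S,N)$. Both quantities always lie in $[0,n]$, so
$$Z=(1-\theta)(S-\lambda)+\theta\min(S,N)+o(1)\qquad\text{in }\mathbb L^2 .$$
The variables $(\lambda-S)/\sqrt\lambda$ have bounded fourth moments and converge in law to a standard Gaussian variable $G$. Writing $\min(S,N)=N-(N-S)_+$, we deduce that $\mathcal E/\lambda\to\theta$ and that
$$\frac{\mathbb E[Z]-Z}{\sqrt\lambda}\ \longrightarrow\ D:=(1-\theta)G+\theta\big((G-\omega)_+-\mathbb E(G-\omega)_+\big)$$
in law, with convergence of the variances.

The two terms of $D$ have nonnegative covariance, so $\mathrm{Var}(D)\ge(1-\theta)^2$. Hence $s^2/\lambda\to(1-\theta)^2$. For $\omega$ large enough, we also have $\mathrm{Var}(D)\le(1-\theta)^2+\varepsilon$.

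Next, $\Psi\le1$, so $W(b)=b\mathcal E$ for $b\ge1$. Also $\Psi(x,y)=1$ when exactly one of $x,y$ is $0$. For $b<1$ and large $n$, this gives
$$W(b)\ge b\mathcal E+2\lambda(1-p)(1-b)\ge\mathcal E .$$
Thus $W=\mathcal E$ for large $n$, and $v/\lambda\to\mathsf v(1-\theta,\theta)=1$.

The function $Q_D$ is continuous on $]0,1[$, so $Q_{\mathbb E[Z]-Z}(u)/\sqrt v\to Q_D(u)$. Finally, $D$ is a nondecreasing function of $G$ which equals $G$ plus a constant on $\{G\ge\omega\}$. Hence $Q_D(u)\sim\sqrt{2\log(1/u)}$ as $u\to0$. $\square$

### 5.4 Proof of Section 3

*Proof of Theorem 3.1.* Let $g(r):=a\sqrt{2r}+cr$. The Chernoff bound gives $P_k(-f>g(r))\le e^{-r}$ for $r>0$. So (2.1) holds with $\eta_k=g(U_k)$, where the $U_k$ are independent standard exponential variables.

Take $M:=g(\log n)$. By concavity of $g$,
$$J_M\le g'(\log n)\,J,\qquad\text{where }J:=\sum_k(U_k-\log n)_+ .$$
For $0<t<1$,
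$$\log\mathbb E\,e^{tJ}=n\log\Big(1+\frac t{n(1-t)}\Big)\le\frac t{1-t}.$$
Hence $\tilde Q_J(u)\le\inf_{0<t<1}\big(z/t+1/(1-t)\big)=(1+\sqrt z)^2$. Theorem 2.1 concludes the proof. $\square$

### 5.5 Proof of Section 4

*Proof of Theorem 4.1.* We work in the finite setting, with $t>0$. Let $\nu$ have density proportional to $e^{-tZ}$ with respect to $\mathbf P$. By Lemma 5.2 (iii),
$$\log\mathbb E\,e^{t(\mathbb E[Z]-Z)}=t\big(\mathbf P(Z)-\nu(Z)\big)-H(\nu\,|\,\mathbf P)\le-t\sum_k\mathbb E[\gamma_k(Y_k)]-H(\nu\,|\,\mathbf P).$$
We bound the right-hand side by (5.6) with $\xi_k=-\gamma_k$.

Since $-\gamma_k\le M+m_k\le M+\kappa_k$, Lemma 5.3 applies with $B=M+\kappa_k$ and $c=2M$. Taking the infimum over $b$ gives (a).

If $\Psi\le L$, take $b=L$, so that $W(b)=L\mathcal E$. The function $\gamma_k$ is centered and $\Psi$-Lipschitz, hence $-\gamma_k\le L$. Therefore $-\gamma_k\le B:=\min(L,M+m_k)$, and Lemma 5.2 (ii) gives
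$$B(B-M)\le Lm_k\le\kappa_k^2 .$$
Lemma 5.3 now applies with $c=M$, which proves (b). The tail bound follows from (1.7). $\square$

## References

[1] R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*, 13:1000–1034, 2008.

[2] G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.*, 57:33–45, 1962.

[3] B. Bercu, B. Delyon and E. Rio. *Concentration Inequalities for Sums and Martingales*. Springer, 2015.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[5] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[6] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

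[7] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33:1060–1077, 2005.

[8] A. Marchina. Left deviation inequalities for suprema of empirical processes. Preprint hal-01875795, 2018.

[9] A. Marchina. An exponential inequality for suprema of empirical processes with heavy tails on the left. *C. R. Math. Acad. Sci. Paris*, 357:537–544, 2019.

[10] A. Marchina. Concentration inequalities for suprema of unbounded empirical processes. *Ann. H. Lebesgue*, 4:831–861, 2021.

[11] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 6:556–571, 1996.

[12] G. Paouris, K. Tikhomirov and P. Valettas. Hypercontractivity and lower deviation estimates in normed spaces. arXiv:1906.03208.

[13] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 46:1441–1454, 2018.

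[14] G. Paouris and P. Valettas. Variance estimates and almost Euclidean structure. arXiv:1703.10244.

[15] I. Pinelis. An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. *Risks*, 2:349–392, 2014.

[16] E. Rio. About the constants in the Fuk–Nagaev inequalities. *Electron. Commun. Probab.*, 22, 2017.

[17] P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 43:321–338, 2007.

[18] P. Valettas. On the tightness of Gaussian concentration for convex functions. arXiv:1706.09446.
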